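# Sharp Bounds on the Optimal Slice Width for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a Hit-and-Run Slice Sampling step depends on a width parameter. Yallup, Kroupa and Handley found its asymptotically optimal value for uniformly well-conditioned ellipsoids. This paper bounds the optimal width for general log-concave targets, with sharp constants. Let $\delta$ be a normalised mean of order $1/2$ of the distance to the boundary of the slice. As the dimension $d$ grows, the optimal width lies between approximately $4.16\sqrt d\,\delta$ and $6.16\sqrt d\,\delta$. Balls attain the first constant and cubes the second. The lower bound needs no further assumption, and the upper bound excludes only slab-like targets. In every dimension, balls uniquely minimise the optimal width among convex bodies with given $\delta$. For ellipsoids, we give a necessary and sufficient condition for the earlier formula, together with non-asymptotic error bounds.

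## 1 Introduction

Hit-and-Run Slice Sampling (HRSS) moves along a random line inside a superlevel set of the target density (Smith, 1984; Neal, 2003). It locates the chord on this line by stepping out with a width $w$, then draws a point by shrinkage. A small width makes the first stage expensive, and a large width makes the second expensive.

Yallup, Kroupa and Handley (2026), henceforth YKH, studied this trade-off for Nested Sampling. Their Theorem 3 concerns uniform distributions on ellipsoids $\{x^\top A_dx\le1\}\subset\mathbb R^d$ whose eigenvalues stay in a fixed compact subset of $(0,\infty)$. It states that the width of least expected cost is

$$
w_*=\frac{c_-}{\sqrt{\operatorname{Tr}A_d}}\,[1+o(1)],\qquad c_-:=4\kappa_\infty\sqrt{2/\pi}\approx4.16,\tag{1}
$$

where $\kappa_\infty\approx1.3035$. The proof uses the explicit law of a chord of an ellipsoid. It therefore does not cover box constraints, other polytopes or non-uniform priors.

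We show that (1) is the extreme case of a general law. The contributions are the following.

(i) We prove non-asymptotic lower and upper bounds on $w_*$ for log-concave targets, in terms of one length scale. Both leading constants are sharp, and the lower one is $c_-$ (Theorem 1).

(ii) We prove that the ball is the exact and unique minimiser among convex bodies, in every dimension (Theorem 2).

(iii) We determine all sequences of ellipsoids for which (1) holds. Under the assumptions of YKH, the $o(1)$ term becomes $O(1/d)$ (Theorem 3).

## 2 Background and Theoretical Framework

### 2.1 Hit-and-Run Slice Sampling

Throughout, $d\ge2$, and the target $p$ is an upper semicontinuous log-concave probability density on $\mathbb R^d$. Its slices $K^y=\{p\ge y\}$, for $0<y<\max p$, are convex bodies. Let $(X,Y)$ be uniform under the graph of $p$, and let $v$ be an independent uniform unit vector. A stationary HRSS step samples the chord $K^Y\cap(X+\mathbb Rv)$, whose length we call $\ell$.

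By Theorem 1 of YKH, the expected number of stepping-out and shrinkage steps is

$$
C(w)=\mathbb E\Big[\frac\ell w+1+2\phi\Big(\frac w\ell\Big)\Big],\qquad \phi(u)=\frac{(1+u)\ln(1+u)-u}{u}.\tag{2}
$$

We write $w_*$ for the minimiser of $C$, and $\omega_d$ for its value on the unit ball $B$. Counting the two initial endpoint evaluations does not change $w_*$.

### 2.2 Depth and shadows

The *depth* of the current point is $D=\operatorname{dist}(X,\partial K^Y)$. Our length scale is

$$
\delta:=\frac4\pi\big(\mathbb E\sqrt D\big)^2 .
$$

It equals $\mathbb ED$ when $D$ is exponentially distributed. To measure how slab-like the slices are, we compare their largest shadow with their surface area:

$$
\eta:=\max_{|u|=1}\frac{2\int|\operatorname{proj}_{u^\perp}K^y|\,dy}{\int|\partial K^y|\,dy}\in(0,1].
$$

Here $|\cdot|$ is volume of the appropriate dimension. Balls and cubes have $\eta\le d^{-1/2}$, while a thin slab has $\eta$ close to $1$.

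### 2.3 Tuning results and geometric tools

After YKH, the closest work is Campbell (2026). He derives the costs of stepping-out and doubling for contiguous slices, and gives adaptive tuning schemes with optimality guarantees. Those schemes take the conditional law of $\ell$ given $Y$ as input, or estimate it from the run. We study how the optimum depends on dimension and shape. Applied to one slice at a time, our bounds also cover his height-dependent optimum for stepping-out.

For random-walk Metropolis, Sherlock and Roberts (2009) use an eccentricity condition equivalent to the one in Theorem 3. Neal, Roberts and Yuen (2012) found the different scaling required by the cube. Bounding from below the length of a feasible step by a multiple of $\sqrt d\,|K|/|\partial K|$ goes back to Kannan, Lovász and Simonovits (1997).

We borrow three geometric ideas. The first is to exploit concavity of the covariogram $|K\cap(K+x)|$, which gives the known bound in Lemma 1(c) (Schmuckenschläger, 1992; Gardner and Zhang, 1998). The second is the crossing argument behind the inequality of Berwald (1947). The third is the use of inner parallel sets and moments of the depth, as in Makai's inequality for torsion (see Prinari and Zagati, 2023). The main additional ingredients are two comparisons between chord length and depth, Lemmas 1(d) and 10.

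## 3 Optimal slice width tuning

**Log-concave targets.** Define

$$
k(s)=1+2\ln\Big(1+\frac1s\Big)-\frac2{1+s}-\frac1{(1+s)^2}=1+2\sum_{j\ge3}\frac1{j(1+s)^j}.\tag{3}
$$

Let $\lambda_*\approx2.456$ be the solution of $\int_0^\infty k(s)e^{-\lambda_*s}ds=1$, and put $c_+=\sqrt{2\pi}\,\lambda_*\approx6.16$. Our main result (Theorem 1) is

$$
\boxed{\;c_-\,\frac{d}{\sqrt{d+2}}\;\delta\ \le\ w_*\ \le\ c_+\sqrt d\;\delta\,\big(1+C_0\sqrt\eta\big)\;}\tag{4}
$$

with an absolute constant $C_0$. The left inequality holds for every log-concave target, and the right one whenever $\eta\le1/12$. The unit ball and the cube $[-1,1]^d$ have exactly the same depth distribution, yet they attain opposite ends of (4) as $d\to\infty$.

As a consequence, the single rule $w=5\sqrt d\,\delta$ costs at most $0.06$ evaluations per step more than the optimum, for all log-concave targets with sufficiently small $\eta$ (Corollary 1).

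**Convex level sets.** For the uniform distribution on a convex body $K$, the lower bound has an exact form (Theorem 2):

$$
\frac{w_*(K)}{\delta(K)}\ \ge\ \frac{w_*(B)}{\delta(B)},\tag{5}
$$

with equality only for balls.

**Ellipsoidal level sets.** For an arbitrary ellipsoid $\{x^\top Ax\le1\}$, put $\beta=\operatorname{Tr}(A^2)/(\operatorname{Tr}A)^2$. Theorem 3 shows that (1) holds if and only if $\beta\to0$. No bound on the smallest eigenvalue is needed. All such sequences attain the lower constant in (4) (Remark 2).

**Isotropic level sets.** The covariance does not determine even the order of $w_*$. By Theorem 1 and scaling, a ball with identity covariance has $w_*\to c_-$, whereas a cube with identity covariance has $w_*\sim c_+\sqrt{3/d}$.

**Remarks on assumptions.** Some restriction is needed for the upper bound, because $w_*/\delta$ is unbounded over thin boxes in a fixed dimension. Remark 1 proves this, and gives a cruder two-sided bound that holds for all log-concave targets.

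## 4 Discussion

Like (1), our results concern the expected cost of one stationary step. They do not address mixing, the slowest chain in a parallel batch, or non-convex slices. The depth is easy to evaluate for explicit linear constraints, but it may be expensive for a black-box likelihood. In that setting, (4) describes the optimum that an adaptive scheme has to find. We have not optimised the error term $C_0\sqrt\eta$ or the threshold $1/12$.

## 5 Conclusion

The constant found by YKH for well-conditioned ellipsoids is the smallest possible asymptotic constant over all log-concave targets. Away from slab-like targets, the cube gives the largest. At a given depth scale, shape therefore changes the optimal width by a factor of at most $c_+/c_-\approx1.48$ as $\eta\to0$.

## Appendix A. Optimal scaling on log-concave targets

Section A.1 characterises $w_*$ and proves the inequalities needed for the upper bound. Section A.2 develops a lower bound that is exact on the ball. Section A.3 proves the theorems. Standard facts about convex bodies are taken from Schneider (2014).

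### A.1 Technical lemmas

Let $K_r^y=\{x:x+rB\subset K^y\}$, regarded as empty if it has no interior. For $r,t\ge0$, set

$$
V(r)=\int|K^y_r|\,dy,\qquad S(r)=\int|\partial K^y_r|\,dy,\qquad S_0=S(0),
$$

$$
P_r(v)=\int|\operatorname{proj}_{v^\perp}K_r^y|\,dy,\qquad \Gamma_v(r,t)=\int|K^y_r\cap(K^y_r-tv)|\,dy .
$$

Then $V(r)=\mathbb P(D>r)$. By the coarea formula, $S$ is a density of $D$. It is nonincreasing and right-continuous, by monotonicity and continuity of surface area.

Let $\tau$ be the distance from $X$ to $\partial K^Y$ in direction $v$. Given $(\ell,v)$, it is uniform on $[0,\ell]$. Write

$$
\gamma_v(t)=\Gamma_v(0,t)=\mathbb P(\tau>t\mid v),\qquad\gamma(t)=\mathbb E\gamma_v(t).
$$

**Lemma 1 (Chords and depth).** For every unit vector $v$:

(a) $\Gamma_v$ is log-concave on $[0,\infty)^2$. In particular, $V$ and $\gamma_v$ are log-concave.

(b) $S_0<\infty$, $S(r)\ge S_0V(r)$, and $\tfrac12\le S_0\delta\le1$.

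(c) $\gamma_v(t)\le e^{-tP_0(v)}$.

(d) If $r>0$ is a continuity point of $S$ and $V(r)>0$, then $\gamma_v\big(rS(r)/P_r(v)\big)\le V(r)$.

*Proof.* (a) Consider the set of $(x,s,r,t)$ such that $-\ln p(x+rz)\le s$ and $-\ln p(x+tv+rz)\le s$ for all $z\in B$. It is convex. Integrating $e^{-s}$ times its indicator over $(x,s)$ gives $\Gamma_v$. Marginals of log-concave functions are log-concave (Prékopa, 1973).

(b) By (a), $S/V$ is nondecreasing where $V>0$. This gives the first two claims. Since $S\le S_0$, we also get $(1-S_0r)_+\le V(r)\le e^{-S_0r}$. Integrating against $r^{-1/2}$ gives $16/(9\pi)\le S_0\delta\le1$.

(c) For $z\in v^\perp$, let $L_r^y(z)$ be the length of $K_r^y\cap(z+\mathbb Rv)$. Fubini's theorem gives

$$
V(r)-\Gamma_v(r,t)=\iint\min\{L^y_r(z),t\}\,dz\,dy .\tag{6}
$$

The right side is $tP_r(v)+o(t)$ as $t\downarrow0$. Thus the concave function $\ln\gamma_v$ has value $0$ and slope $-P_0(v)$ at the origin.

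(d) Put $t=rS(r)/P_r(v)$ and $h(\epsilon)=\Gamma_v((1-\epsilon)r,\epsilon t)$ for $0\le\epsilon\le1$. Since $L^y_{(1-\epsilon)r}\ge L_r^y$, equation (6) gives

$$
h(\epsilon)\le V(r)+\epsilon rS(r)-\epsilon tP_r(v)+o(\epsilon)=h(0)+o(\epsilon).
$$

As $h$ is log-concave and $h(0)>0$, it follows that $h(1)\le h(0)$. ∎

Let $f(y)=y/2+f_0(y)$, where $f_0(y)=y\ln(1+1/y)$. Both functions are increasing and concave, and both vanish at $0$. For a positive integrable random variable $L$, let $W(L)$ be the unique solution of $\mathbb Ef(L/W)=1$. Clearly $W(cL)=cW(L)$. The number $u_*=W(1)$ solves $u-\ln(1+u)=\frac12$, so $u_*<\frac32$.

Put

$$
F(y)=(yf(y))'=y+2f_0(y)-\frac y{1+y}.
$$

Then $F(0)=0$, $F'=k$ and $F(y)\le y+2$. By (3), $k$ is greater than $1$, decreasing and convex. Hence $F$ is increasing and concave, and $\lambda_*>1$.

**Lemma 2 (Optimality equation).** The cost $C$ has the unique minimiser $w_*=W(\ell)$, and

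$$
\mathbb Ef(\ell/w)=\mathbb EF(\tau/w)=\int_0^\infty k(s)\gamma(ws)\,ds.\tag{7}
$$

*Proof.* We have $\mathbb E[1/\ell\mid v]=P_0(v)$, and Lemma 1(c) gives $\mathbb E[\ell\mid v]\le2/P_0(v)$. By Cauchy's projection formula, $P_0$ is the restriction of a norm to the sphere. So $\ell$ and $1/\ell$ are integrable, and we may differentiate (2):

$$
wC'(w)=2\big(1-\mathbb Ef(\ell/w)\big).\tag{8}
$$

This identifies the minimiser, and is the first-order condition of YKH. The first equality in (7) holds because $\tau$ is uniform on $[0,\ell]$. The second is Tonelli's theorem. ∎

**Lemma 3.** Let $L$ and $Z$ be independent, positive and integrable, with $H:=1/\mathbb E[1/Z]>0$.

(a) $\frac12\mathbb EL\le W(L)\le\frac32\mathbb EL$.

(b) If $\mathbb Ef(L/w)\le1+\epsilon$ with $\epsilon\ge0$, then $W(L)\le(1+3\epsilon)w$.

(c) $\frac23H+\frac13\mathbb EZ\le W(LZ)/W(L)\le\mathbb EZ$.

*Proof.* The bound $f(y)\ge y/2$ gives the left side of (a). Jensen's inequality gives $W(L)\le u_*\mathbb EL$ and the right side of (c).

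Scale so that $W(L)=1$, and put $\alpha=\mathbb EL/2\ge\frac13$. For $w<1$, monotonicity of $f_0$ gives $\mathbb Ef(L/w)\ge1+\alpha(1/w-1)$. This proves (b).

For the left side of (c), scale also so that $H=1$; then $\mathbb EZ\ge1$. The function $u\mapsto f_0(1/u)=\int_0^1(1+su)^{-1}ds$ is convex. Hence, for $z\ge1$,

$$
\mathbb Ef_0(LZ/z)\ge\mathbb Ef_0(L/z)\ge\mathbb Ef_0(L)/z=(1-\alpha)/z .
$$

So $\mathbb Ef(LZ/z)\ge1$ at $z=1+\alpha(\mathbb EZ-1)$, which is at least $\frac23+\frac13\mathbb EZ$. ∎

**Lemma 4 (Single crossing).** Let $V\ne\widetilde V$ be continuous tail functions of positive random variables, with $\int_0^\infty(V-\widetilde V)r^{-1/2}dr=0$. Assume one of the following:

- $V$ is log-concave and $\widetilde V(r)=e^{-\lambda r}$;
- $V^{1/d}$ is concave where it is positive, and $\widetilde V(r)=(1-r)_+^d$.

Then there is $r_0>0$ with $\widetilde V(r_0)>0$ such that $V\ge\widetilde V$ on $(0,r_0)$ and $V\le\widetilde V$ on $(r_0,\infty)$.

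*Proof.* If $V(r_1)<\widetilde V(r_1)$, concavity and $V(0)=\widetilde V(0)=1$ give $V\le\widetilde V$ on $[r_1,\infty)$. The integral condition forces $V-\widetilde V$ to take both signs. Take $r_0=\inf\{r:V(r)<\widetilde V(r)\}$. ∎

The next lemma would be immediate from Lemma 4 if $\sqrt s\,k(s)$ were increasing. This function has one shallow dip, which we control explicitly.

**Lemma 5 (The exponential tail is extremal).** We have $\lambda_*<5/2$. If $V$ is a continuous log-concave tail function with $V(0)=1$ and $\int_0^\infty(V(s)-e^{-\lambda_*s})s^{-1/2}ds=0$, then $\int_0^\infty kV\le1$.

*Proof.* Integrating the four terms in (3) gives

$$
\lambda\int_0^\infty k(s)e^{-\lambda s}ds=1+2\gamma_{\rm E}+2\ln\lambda-\lambda+(\lambda^2-2\lambda+2)e^\lambda E_1(\lambda),
$$

where $\gamma_{\rm E}$ is Euler's constant and $E_1$ is the exponential integral. Since $E_1(5/2)=0.02491\ldots$, the right side at $\lambda=5/2$ is $2.473\ldots<5/2$. So $\lambda_*<5/2$.

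Put $h(s)=\sqrt s\,k(s)$, $\bar h(s)=\max_{(0,s]}h$ and $d\nu=s^{-1/2}e^{-\lambda_*s}ds$. We claim that

$$
I(s):=\int_s^\infty\big(h(t)-\bar h(s)\big)\,d\nu(t)\ge0\qquad\text{for all }s>0.\tag{9}
$$

*The claim implies the lemma.* We may assume that $V(s)\not\equiv e^{-\lambda_*s}$. Let $r_0$ be the crossing point from Lemma 4, and put $\rho(s)=V(s)e^{\lambda_*s}$. Then

$$
\int_0^\infty kV-1=\int_0^\infty\big(h-\bar h(r_0)\big)(\rho-1)\,d\nu .
$$

The integrand is nonpositive on $(0,r_0)$. On $(r_0,\infty)$, the function $1-\rho$ is nonnegative, and it is nondecreasing by log-concavity. It is therefore a mixture of indicators of half-lines $(s,\infty)$ with $s\ge r_0$. Each such indicator contributes at most $-I(s)\le0$.

*Proof of the claim.* We have $k'(s)=-2/(s(1+s)^3)$. Thus $h'(s)=z(s)/(2\sqrt s)$, where

$$
z(s)=k(s)-\frac4{(1+s)^3},\qquad z'(s)=\frac{2(5s-1)}{s(1+s)^4}.
$$

Direct evaluation gives

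$$
z(1/8)=0.01722\ldots,\qquad z(1/5)=-0.09240\ldots,\qquad z(1/3)=0.02258\ldots.
$$

So $h$ decreases on an interval $[s_1,s_2]$ with $\frac18<s_1<\frac15<s_2<\frac13$, and increases elsewhere. Put $\alpha=h(s_1)$. If $\bar h(s)>\alpha$, the integrand in (9) is nonnegative. Otherwise $I(s)\ge I(s_1)$. It remains to show that

$$
I(s_1)=\int_{s_1}^\infty\big(k(s)-\alpha s^{-1/2}\big)e^{-\lambda_*s}ds\ge0 .
$$

Since $z>-0.093$, and $z>0$ outside $[\frac18,\frac13]$, all $s\ge s_1$ satisfy

$$
k(s)-\alpha s^{-1/2}\ge-0.093\big(1-\sqrt{3/8}\big)>-0.037 .
$$

Since $h(1/8)=0.99933\ldots$, we also have

$$
\alpha\le h(1/8)+z(1/8)\big(5^{-1/2}-8^{-1/2}\big)<1.001.
$$

The function $k(s)-1.001s^{-1/2}$ increases on $[\frac12,\infty)$, because $(1+s)^3\ge4\sqrt s$ there. At $s=\frac12,\frac34,1,\frac32$ it exceeds $0,\ 0.069,\ 0.135,\ 0.244$, respectively. Hence $I(s_1)\ge\int\sigma(s)e^{-\lambda_*s}ds$, where

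$$
\sigma=-0.037\,\mathbf 1_{[1/8,1/2)}+0.069\,\mathbf 1_{[3/4,\infty)}+0.066\,\mathbf 1_{[1,\infty)}+0.109\,\mathbf 1_{[3/2,\infty)} .
$$

As $\lambda_*<5/2$ and $(s-\frac12)\sigma(s)\ge0$, this integral is at least $e^{(5/2-\lambda_*)/2}\int\sigma(s)e^{-5s/2}ds$. Finally,

$$
\tfrac52\int\sigma(s) e^{-5s/2}ds=-0.037\big(e^{-5/16}-e^{-5/4}\big)+0.069e^{-15/8}+0.066e^{-5/2}+0.109e^{-15/4},
$$

which exceeds $-0.0165+0.0185>0$. ∎

**Lemma 6 (Reciprocal shadows).** Suppose that $V(r)>0$ and $\eta_r:=\max_{|u|=1}2P_r(u)/S(r)\le1/12$. Then

$$
\mathbb E\big[S(r)/P_r(v)\big]\le\sqrt{2\pi d}\,(1+43\eta_r^2).
$$

*Proof.* By Cauchy's projection formula, $2P_r(v)/S(r)=N(v)$, where $N(x)=\mathbb E_n|\langle x,n\rangle|$ for a random unit vector $n$. Let $G$ be a standard Gaussian vector, and put $J=N(G)$ and $m=\mathbb EJ=\sqrt{2/\pi}$.

The function $N$ is $\eta_r$-Lipschitz. Gaussian concentration gives $\mathbb P(|J-m|>t)\le2e^{-t^2/(2\eta_r^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). Hence $\mathbb E(J-m)^4\le16\eta_r^4$.

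Take independent copies $n_1,n_2,n_3$ of $n$, and let $\mathcal G$ be the event $\sum_{i<j}|\langle n_i,n_j\rangle|\le\frac12$. Each summand has mean at most $\eta_r$, so $\mathbb P(\mathcal G)\ge\frac12$. Therefore

$$
J\ge\tfrac16\,\mathbb E_n\Big[\big(\textstyle\sum_i\langle G,n_i\rangle^2\big)^{1/2}\,\Big|\,\mathcal G\Big].
$$

On $\mathcal G$, the Gram matrix of the $n_i$ is at least $I/2$. Jensen's inequality and $\mathbb E[1/\chi_3^2]=1$ now give $\mathbb EJ^{-2}\le72$.

Apply Cauchy–Schwarz to the last term of

$$
\frac mJ=1-\frac{J-m}m+\frac{(J-m)^2}{mJ}.
$$

This yields $m\,\mathbb EJ^{-1}\le1+4\sqrt{72}\,\eta_r^2/m\le1+43\eta_r^2$. To finish, note that

$$
\mathbb EJ^{-1}=\mathbb E|G|^{-1}\,\mathbb EN(v)^{-1}\ge d^{-1/2}\,\mathbb EN(v)^{-1}.\qquad∎
$$

### A.2 Comparison with a ball

**Lemma 7.** $c_-/\sqrt{d+2}\le\omega_d\le c_-/\sqrt d$.

*Proof.* The constant of YKH is defined by $\kappa_\infty=W(\sqrt Q)/\mathbb E\sqrt Q$, with $Q\sim\chi_3^2$. Since $\mathbb E\sqrt Q=2\sqrt{2/\pi}$, we have $c_-=W(2\sqrt Q)$.

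In the unit ball, the projection $z$ of $X$ on $v^\perp$ has density proportional to $\sqrt{1-|z|^2}$. So the chord length $\ell_B$ satisfies $\ell_B^2/4=1-|z|^2\sim\mathrm{Beta}(\frac32,\frac{d-1}2)$. Let $Z>0$ be independent, with $Z^2\sim\chi^2_{d+2}$. Then $\ell_BZ$ has the law of $2\sqrt Q$. Apply Lemma 3(c), using

$$
\sqrt d=(\mathbb EZ^{-2})^{-1/2}\le H\le\mathbb EZ\le\sqrt{d+2}.\qquad∎
$$

Put $\psi(c)=\mathbb E(v_1-c)_+$. The next lemma grows a segment from its midpoint, and bounds the chance that either endpoint crosses a moving parallel surface.

**Lemma 8 (Growing a chord).** Let $0<T<1$ and $\varrho(t)=\sqrt{1-T^2+t^2}$. Then

$$
\gamma(2T)\ge V(1-\varrho(0))-2\int_0^TS(1-\varrho(t))\,\psi\big(t/\varrho(t)\big)\,dt,\tag{10}
$$

with equality for the unit ball.

*Proof.* Put $r(t)=1-\varrho(t)\ge0$ and $D_y(x)=\operatorname{dist}(x,\mathbb R^d\setminus K^y)$. For $z\in\mathbb R^d$, the functions $h_\pm(t)=D_y(z\pm tv)-r(t)$ are Lipschitz. Let $\zeta$ be a nondecreasing $C^1$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Differentiating $\zeta(h_+)\zeta(h_-)$ gives

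$$
\mathbf 1\{z+Tv\in K^y,\ z-Tv\in K^y\}\ge\zeta\big(D_y(z)-r(0)\big)^2-\sum_\pm\int_0^T\zeta'(h_\pm)\,(-h_\pm')_+\,dt .
$$

For almost every $(z,t)$,

$$
-h_\pm'(t)=\mp\langle\nabla D_y(z\pm tv),v\rangle-t/\varrho(t).
$$

Integrate over $(z,y)$, substitute $x=z\pm tv$ in the last terms, and then average over $v$. Since $|\nabla D_y|=1$ almost everywhere on $\{D_y>0\}$, we get

$$
\gamma(2T)\ge\mathbb E\,\zeta(D-r(0))^2-2\int_0^T\psi(t/\varrho(t))\;\mathbb E\,\zeta'(D-r(t))\,dt .
$$

As $S$ is nonincreasing, $\mathbb E\zeta'(D-r)\le S(r)$. Letting $\epsilon\downarrow0$ proves (10).

For the unit ball, put $J(\varrho,t)=2|\{x\in\varrho B:x_1>t\}|/|B|$ and $c=t/\varrho$. The partial derivatives are given by the areas of the spherical cap and of its base:

$$
\partial_\varrho J=2S(1-\varrho)\,\mathbb P(v_1>c),\qquad\partial_tJ=-2S(1-\varrho)\,\mathbb E[v_1;\,v_1>c].
$$

Since $\varrho'(t)=c$, we have $\frac d{dt}J(\varrho(t),t)=-2S(1-\varrho)\psi(c)$. The values at $t=0$ and $t=T$ are $V(1-\varrho(0))$ and $\gamma(2T)$. So (10) is an equality. ∎

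**Lemma 9.** Let $g\in C^2(0,\infty)$ be positive, nonincreasing and convex, and let $u\le1$. Then

$$
\Phi_u(a)=\int_0^\infty g(a\cosh\theta)\big(u\sqrt{1-a^2}-a\sinh\theta\big)_+\,d\theta
$$

is continuous, nonincreasing and convex on $(0,1]$.

*Proof.* Continuity and monotonicity are clear, and $\Phi_u=0$ for $u\le0$. Let $u>0$ and $a<1$. Put

$$
\varrho=\sqrt{1-a^2},\qquad b=u\varrho-a\sinh\theta,\qquad e=-\partial_ab=\frac{au}\varrho+\sinh\theta .
$$

The integral ends at $\theta_0$, where $\sinh\theta_0=u\varrho/a$. We have

$$
\partial_ae=\frac u{\varrho^3},\qquad e(\theta_0)=\frac u{a\varrho},\qquad\frac{d\theta_0}{da}=-\frac{e(\theta_0)}{a\cosh\theta_0}.
$$

Write $g_0=g(a\cosh\theta_0)$, and evaluate $g,g',g''$ at $a\cosh\theta$ under integral signs. Two differentiations give

$$
\Phi_u''=\int_0^{\theta_0}\Big[g''b\cosh^2\theta+2|g'|e\cosh\theta-\frac{ug}{\varrho^3}\Big]d\theta+\frac{g_0u^2}{a^3\varrho^2\cosh\theta_0}.
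$$

Integration by parts gives $\int_0^{\theta_0}g\,d\theta=\theta_0g_0+\int_0^{\theta_0}|g'|\,a\theta\sinh\theta\,d\theta$. Therefore

$$
\Phi_u''\ge\int_0^{\theta_0}|g'|\Big[2e\cosh\theta-\frac{au\,\theta\sinh\theta}{\varrho^3}\Big]d\theta+g_0\Big[\frac{u^2}{a^3\varrho^2\cosh\theta_0}-\frac{u\theta_0}{\varrho^3}\Big].
$$

The second bracket is nonnegative, because $\theta_0\le u\varrho/a$ and $a^2\cosh\theta_0=a\sqrt{a^2+u^2\varrho^2}\le1$.

For the first bracket, put $s=\sinh\theta\ge\theta$, so that $as/\varrho\le u\le1$. Using $\varrho^{-2}=1+a^2/\varrho^2$, we get

$$
\frac{aus^2}{\varrho^3}=u\,\frac{as}\varrho\,s+\frac{au}\varrho\Big(\frac{as}\varrho\Big)^2\le s+\frac{au}\varrho=e .
$$

So the first bracket is nonnegative too. ∎

**Lemma 10 (A lower bound through the depth).** Fix $w>0$. There is a locally absolutely continuous function $\Xi$ on $(0,\infty)$, depending only on $d$ and $w$, with the following properties.

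(a) $\Xi$ is constant on $[1,\infty)$. On $(0,1)$, the function $\sqrt r\,\Xi'(r)$ is positive and strictly decreasing, where $\Xi'$ is the right derivative.

(b) For every log-concave target, $\Xi(D)$ is integrable and

$$
\int_0^{2/w}k(s)\gamma(ws)\,ds\ge\mathbb E\,\Xi(D).
$$

Equality holds for the unit ball.

*Proof.* Take $g(T)=(2/w)k(2T/w)$ in Lemma 9, and set

$$
\xi(a)=\int_0^ag-2\,\mathbb E\Phi_{v_1}(a),\qquad a(r)=\sqrt{1-(1-r)_+^2},\qquad\Xi(r)=\xi(a(r)).
$$

By Lemma 9, $\xi$ is concave with positive right derivative. For $0<r<1$,

$$
\sqrt r\,\Xi'(r)=\frac{1-r}{\sqrt{2-r}}\;\xi'(a(r)).
$$

The first factor is strictly decreasing and the second is nonincreasing. This proves (a).

Multiply (10) by $g(T)$ and integrate over $0<T<1$. The left side becomes the integral in (b). The event $D>1-\sqrt{1-T^2}$ is the same as $T<a(D)$, so the first term on the right becomes $\mathbb E\int_0^{a(D)}g$.

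The subtracted term is at most $2S_0\int_0^1g<\infty$. In it, substitute $T=a\cosh\theta$ and $t=a\sinh\theta$. Then $\varrho=\sqrt{1-a^2}$, and the area element is $a\,da\,d\theta=\varrho\,|d\varrho|\,d\theta$. The constraint $T<1$ is equivalent to $t/\varrho<1$, and $\psi$ vanishes otherwise. So the term equals

$$
2\int_0^1S(1-\varrho)\int_0^\infty g(a\cosh\theta)\,\varrho\,\psi\Big(\frac{a\sinh\theta}\varrho\Big)d\theta\,d\varrho=2\,\mathbb E\,\Phi_{v_1}(a(D)),
$$

where we used $\Phi_u(1)=0$ for the event $D\ge1$. This proves (b). The equality statement follows from Lemma 8. ∎

### A.3 Optimal slice widths

**Theorem 1 (Optimal slice width for a log-concave target).** Every log-concave target on $\mathbb R^d$, $d\ge2$, satisfies

$$
w_*\ge c_-\frac d{\sqrt{d+2}}\,\delta .
$$

There is an absolute constant $C_0$ such that, if $\eta\le1/12$, then

$$
w_*\le c_+\sqrt d\,\delta\,(1+C_0\sqrt\eta).
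$$

As $d\to\infty$, the ratio $w_*/(\sqrt d\,\delta)$ tends to $c_-$ for balls and to $c_+$ for cubes.

*Proof. Lower bound.* Scale the target so that $\delta=1/d$. Take $\Xi$ from Lemma 10 with $w=\omega_d$. Let $D_B$ be the depth in the unit ball, whose tail is $(1-r)_+^d$. For the ball, $\gamma$ vanishes beyond $2$, so Lemmas 2 and 10 give $\mathbb E\Xi(D_B)=1$.

Let $\widetilde D$ have tail $\widetilde V(r)=e^{-dr}$. Then $\mathbb E\sqrt D=\mathbb E\sqrt{\widetilde D}$. Either $V=\widetilde V$, or Lemma 4 gives a crossing point $r_0$, and then Lemma 10(a) gives

$$
\mathbb E\Xi(D)-\mathbb E\Xi(\widetilde D)=\int_0^\infty\big(\sqrt r\,\Xi'(r)-\sqrt{r_0}\,\Xi'(r_0)\big)\big(V(r)-\widetilde V(r)\big)\frac{dr}{\sqrt r}\ge0 .\tag{11}
$$

Also $\Xi$ is nondecreasing and $e^{-dr}\ge(1-r)_+^d$. Hence

$$
\mathbb Ef(\ell/\omega_d)\ge\mathbb E\Xi(D)\ge\mathbb E\Xi(\widetilde D)\ge\mathbb E\Xi(D_B)=1.
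$$

Thus $w_*\ge\omega_d=\omega_d\,d\,\delta$, and Lemma 7 gives the stated bound.

*Upper bound.* Put $q_v(u)=\inf\{t\ge0:\gamma_v(t)\le u\}$ and $\bar q(u)=\mathbb Eq_v(u)$. The variable $U=V(D)$ is uniform on $(0,1)$ and independent of $v$. So $q_v(U)$ has the law of $\tau$. By (7) and concavity of $F$,

$$
\mathbb Ef(\ell/w)\le\mathbb EF\big(\bar q(U)/w\big).\tag{12}
$$

Set $\Lambda=\sqrt{2\pi d}\,(1+43\eta^{2/3})$ and $\epsilon=\min\{1,12\eta^{2/3}\}$. Lemmas 1(c) and 6 give

$$
\bar q(u)\le\Lambda\ln(1/u)/S_0\qquad(0<u<1).
$$

Since $P_r\le P_0$, Lemma 1(b) gives $\eta_r\le\eta/V(r)$. On the event $U>\epsilon$ we therefore have $\eta_D\le\eta^{1/3}/12$. Lemmas 1(d) and 6 then give

$$
\bar q(U)\le\Lambda D\qquad\text{almost surely on }\{U>\epsilon\}.
$$

Take $w=\lambda_*\Lambda\delta$ in (12). Using $F(y)\le y+2$ and $\lambda_*S_0\delta\ge\frac12$, we obtain

$$
\mathbb Ef(\ell/w)\le\mathbb EF\Big(\frac D{\lambda_*\delta}\Big)+\int_0^\epsilon\big(2+2\ln(1/u)\big)\,du .
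$$

The variable $D/(\lambda_*\delta)$ has a log-concave tail, and the same moment of order $\frac12$ as an exponential variable of rate $\lambda_*$. By Lemma 5, the first term is at most $1$. The second is $O(\epsilon^{3/4})=O(\sqrt\eta)$. Lemma 3(b) now gives $w_*\le\lambda_*\Lambda\delta\,(1+O(\sqrt\eta))$, with absolute constants, as required.

*Sharpness.* Both $B$ and $[-1,1]^d$ have $V(r)=(1-r)_+^d$, so $d\delta\to1$. The limit for balls follows from Lemma 7.

For the cube, $2P_0(v)/S_0=\|v\|_1/d$, so $\eta=d^{-1/2}$ and the upper bound applies. Moreover,

$$
\gamma_v(t)=\prod_{i=1}^d\big(1-t|v_i|/2\big)_+ .
$$

Since $\|v\|_1/\sqrt d\to\sqrt{2/\pi}$ in probability and $\sum v_i^2=1$, we get $\gamma(t\sqrt{2\pi/d})\to e^{-t}$. For $\lambda<\lambda_*$, Fatou's lemma gives

$$
\liminf_{d\to\infty}\int_0^\infty k(s)\,\gamma\big(\lambda s\sqrt{2\pi/d}\big)\,ds\ge\int_0^\infty k(s)e^{-\lambda s}ds>1 .
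$$

By Lemma 2, $\liminf\sqrt d\,w_*\ge\sqrt{2\pi}\,\lambda_*=c_+$. ∎

*Remark 1.* Put $M=\mathbb E[1/P_0(v)]$. Every log-concave target satisfies

$$
M/2\le w_*\le\lambda_*M .
$$

The left side follows from Lemma 3(a) and $\mathbb E[\ell\mid v]\ge1/\mathbb E[1/\ell\mid v]=1/P_0(v)$. The right side follows from (12) and $\bar q(u)\le M\ln(1/u)$.

For the box $[0,\epsilon]\times[0,1]^{d-1}$, we have $\delta\le\epsilon$ and $P_0(v)=|v_1|/\epsilon+\sum_{i\ge2}|v_i|$. As $\epsilon\downarrow0$, monotone convergence gives $M/\epsilon\to\mathbb E|v_1|^{-1}=\infty$. Hence $w_*/\delta\to\infty$.

**Corollary 1 (A single tuning rule).** There is an absolute constant $\eta_*>0$ such that every log-concave target with $\eta\le\eta_*$ satisfies $C(5\sqrt d\,\delta)\le C(w_*)+0.06$.

*Proof.* By monotonicity and concavity of $f$, the value $\mathbb Ef(\ell/w)$ lies between $1$ and $w_*/w$. Integrating (8) gives

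$$
C(xw_*)-C(w_*)\le2(\ln x+1/x-1).
$$

Since $\eta\ge\mathbb E|v_1|$, small $\eta$ forces large $d$. By Theorem 1 and $\lambda_*<5/2$, the ratio $x=5\sqrt d\,\delta/w_*$ lies in $[0.797,1.21]$ once $\eta$ is small enough. On this interval the bound is below $0.06$. ∎

**Theorem 2 (Optimal slice width in a convex body).** For every convex body $K\subset\mathbb R^d$, $d\ge2$, we have $w_*(K)/\delta(K)\ge w_*(B)/\delta(B)$. Equality holds if and only if $K$ is a ball.

*Proof.* Scale so that $\delta(K)=\delta(B)$, and take $\Xi$ with $w=\omega_d$. By the Brunn–Minkowski inequality, $V^{1/d}$ is concave where it is positive. So Lemma 4 and (11) apply with $\widetilde D=D_B$, and

$$
\mathbb Ef(\ell/\omega_d)\ge\int_0^{2/\omega_d}k(s)\gamma(\omega_ds)\,ds\ge\mathbb E\Xi(D)\ge\mathbb E\Xi(D_B)=1 .
$$

Hence $w_*(K)\ge\omega_d$.

Suppose that $w_*(K)=\omega_d$. Equality in the first step forces $\gamma=0$ on $(2,\infty)$, so $K$ has diameter at most $2$. Equality in the last step forces $V(r)=(1-r)_+^d$, since otherwise $r_0\in(0,1)$ and Lemma 10(a) makes (11) strict. So $K$ has inradius $1$. A body of diameter at most $2$ that contains a unit ball is that ball. The converse follows by scaling. ∎

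**Theorem 3 (Optimal slice width in an arbitrary ellipsoid).** Let $A$ be positive definite, and put $\mu=\operatorname{Tr}A/d$ and $\beta=\operatorname{Tr}(A^2)/(\operatorname{Tr}A)^2$. The uniform distribution on $\{x^\top Ax\le1\}$ satisfies

$$
\frac1{180}\Big(\beta-\frac1d\Big)\ \le\ \frac{\sqrt\mu\,w_*}{\omega_d}-1\ \le\ 14\Big(\beta-\frac1d\Big).\tag{13}
$$

The left inequality always holds, and the right one holds when $\beta\le1/9$. Consequently, as $d\to\infty$, formula (1) holds if and only if $\beta\to0$. Its relative error is then $O(\beta)$.

*Proof.* Put $q=v^\top Av/\mu$, so that $\mathbb Eq=1$. As in YKH, mapping the ellipsoid to $B$ gives $\ell=\ell_B/\sqrt{\mu q}$, with $\ell_B$ independent of $q$ by rotational invariance. Put $\Delta=\mathbb Eq^{-1/2}-1$. Since $\mathbb E\sqrt q\le1$, Lemma 3(c) gives

$$
\Delta/3\le\sqrt\mu\,w_*/\omega_d-1\le\Delta .\tag{14}
$$

Let $A_0=A/\mu-I$, which has trace zero, and write $v=G/|G|$ with $G$ standard Gaussian. Then $G^\top A_0G=|G|^2(q-1)$, with independent factors. Its second moment is $2\operatorname{Tr}A_0^2$. Its fourth moment is $12(\operatorname{Tr}A_0^2)^2+48\operatorname{Tr}A_0^4\le60(\operatorname{Tr}A_0^2)^2$. It follows that

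$$
\sigma^2:=\operatorname{Var}q=\frac{2d}{d+2}\Big(\beta-\frac1d\Big),\qquad\mathbb E(q-1)^4\le15\sigma^4 .
$$

Adding the mean-zero term $(q-1)/2$ to $q^{-1/2}-1$ gives

$$
\Delta=\mathbb E\big[(q-1)^2j(q)\big],\qquad j(q)=\frac{\sqrt q+2}{2\sqrt q\,(\sqrt q+1)^2}\in\Big[\frac1{2(q+\sqrt q)},\ \frac1{\sqrt q}\Big].
$$

By Hölder's inequality and then Cauchy–Schwarz,

$$
\sigma^2/15\le(\mathbb E|q-1|)^2\le\Delta\,\mathbb E[1/j(q)]\le4\Delta .
$$

Together with (14), this proves the left side of (13).

For the right side, Cauchy–Schwarz gives $\Delta\le\sqrt{15}\,\sigma^2(\mathbb Eq^{-1})^{1/2}$. Normalise $\operatorname{Tr}A=1$. Let $a_i$ be the eigenvalues of $A$, and put $a=\max a_i\le\sqrt\beta\le\frac13$. Concavity gives $\ln(1+2ta_i)\ge(a_i/a)\ln(1+2ta)$. Since $G^\top AG=|G|^2q/d$ and $\mathbb E[d/|G|^2]\ge1$,

$$
\mathbb Eq^{-1}\le\mathbb E\frac1{G^\top AG}=\int_0^\infty\prod_i(1+2ta_i)^{-1/2}dt\le\int_0^\infty(1+2ta)^{-1/(2a)}dt=\frac1{1-2a}\le3 .
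$$

Thus $\Delta\le2\sqrt{45}\,(\beta-1/d)\le14(\beta-1/d)$. The final assertions follow from (13), Lemma 7 and $\beta\ge1/d$. ∎

*Remark 2.* If the spectrum lies in $[\lambda_-,\lambda_+]$, then $\beta\le\lambda_+/(d\lambda_-)$. So Theorem 3 recovers the theorem of YKH with error $O(1/d)$.

Every sequence with $\beta\to0$ attains the lower constant of Theorem 1. To see this, put $\epsilon=1-X^\top AX$. Expanding the quadratic form around $X$ gives

$$
D\ge\frac{\epsilon}{2\sqrt{|AX|^2+\|A\|\epsilon}}.
$$

We have $\mathbb E[\,|AX|^2\mid\epsilon]\le\mu$ and $\|A\|\le\sqrt\beta\,d\mu$. By Jensen's inequality,

$$
(d\sqrt\mu)^{1/2}\,\mathbb E\sqrt D\ge\mathbb E\big[(d\epsilon/2)^{1/2}(1+\sqrt\beta\,d\epsilon)^{-1/4}\big].
$$

Since $d\epsilon/2$ converges in law to a standard exponential variable, Fatou's lemma gives $\liminf d\sqrt\mu\,\delta\ge1$. Theorems 1 and 3 then give $w_*/(\sqrt d\,\delta)\to c_-$.
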